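# The Cost of Balanced Distribution in DNA Data Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the strands of a DNA storage code are divided among $M$ containers that are sequenced in parallel, full-message recovery may take more or fewer reads than in a single container. We ask how many more it can take. Under noiseless uniform sampling, we prove that for every linear code and every balanced partition, the expected total number of reads exceeds its single-container value by at most $M-1$. This constant is best possible, and any excess comes from finishing the last round. Indeed, if the containers are read in a fresh random order in each round and reading stops at recovery, then the number of reads is dominated by the single-container recovery time in increasing convex order. A converse bound shows that balanced containers give a speedup of $(1+o(1))M$ whenever the single-container cost is much larger than $M\ln M$. Finally, consider linear codes of length $n\to\infty$ whose single-container cost is $(c+o(1))n$, where $0<c<\infty$, and let $2\le M=o(\sqrt n)$ divide $n$. We show that a uniformly random balanced partition saves $\frac{M-1}{2}(c-1+o(1))$ reads on average. For MDS codes this holds for every balanced partition, and the saving changes sign at rate $1-1/e$.

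## I. Introduction

A DNA storage system encodes a message into short strands and keeps them in an unordered pool. The sequencer returns randomly chosen strands, often ones it has returned before. The number of reads needed for decoding is therefore random, and it governs the price and duration of retrieval.

For a linear code $\mathcal C$ with generator matrix $\mathbf G\in\mathbb F_q^{k\times n}$, a noiseless read is a uniformly random column of $\mathbf G$. The message is recovered once the reads span $\mathbb F_q^k$. Computing and minimizing the expected number of reads, denoted $\mathbb E[\mathcal C]$, is the coverage depth problem of Bar-Lev, Sabary, Gabrys, and Yaakobi [1].

### A. Related Work

For a single container, MDS codes are optimal when they exist [1]. Formulas for several small-field families appear in [2]. The optimality of simplex codes was proved in [3] and [4], and [4] also treats Hamming and first-order Reed–Muller codes. Levy, Con, Yaakobi, and Kiah [5] studied the repair of a failed container in a system with several containers.

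The closest work is that of Kong, Elishco, Wang, and Duman [3], who introduced the model used here. The columns are divided among $M$ containers by a partition $\mathcal P$, each container supplies one read per round, and $\tau$ is the number of rounds until full recovery. They gave exact formulas and a general lower bound for $\mathbb E[\tau]$. Their asymptotic results for balanced partitions concern two code families.

- For constant-rate MDS codes, containers of constant size can save a constant fraction of the reads. Containers of size $k^\varepsilon$, with $0<\varepsilon<1$, give $M\mathbb E[\tau]=\mathbb E[\mathcal C]+O(M+\sqrt k)$.
- For simplex codes and fixed $q$ and $M$, they proved $M\mathbb E[\tau]\le k+c_{q,M}+o(1)$ with $c_{q,M}>2M-1$. They also determined the asymptotic cost of a random balanced partition.

In addition, they showed that two containers cost more than one for MDS codes with $k\ge3$ and $n\ge k^2$, and gave three short MDS codes for which two containers cost less.

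Comparing separate sources with their mixture is a classical theme. Hoeffding [6] proved that a sum of independent Bernoulli variables is dominated in convex order by the binomial variable with the same mean and number of trials. Related results for stratified Monte Carlo estimators appear in [7]. These results concern a fixed number of samples, whereas we compare stopping times. Our main tool is the theory of Lorentzian polynomials of Brändén and Huh [8]. Kovačević [9] applied it to rank probabilities of i.i.d. samples, and Lemma II.1 below is a version of his observation.

### B. The Cost of Distribution

Since distribution can increase the number of reads, it is natural to ask for the worst case: *how many reads can be lost by dividing a linear code into $M$ equal containers, when an adversary chooses both the code and the partition?*

One might expect the loss to grow with the code. The adversary can fill many containers with mutually redundant strands, and these containers must still be read in every round. For a fixed read budget, pooling can indeed give a higher success probability (Example 1). We show that the loss in expectation is nevertheless less than one round. To our knowledge, no such comparison for general linear codes was previously known.

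### C. Main Contributions

- For arbitrary sampling distributions in the containers, reading them in randomly shuffled rounds is at least as fast as sampling from their mixture, in increasing convex order (Theorem II.4). We give an exact identity for the difference of the means.

- Every linear code and every balanced partition satisfy
$$M\mathbb E[\tau]\le\mathbb E[\mathcal C]+M-1,$$
and $M-1$ cannot be lowered (Theorem III.1). A version for unbalanced partitions depends only on $\mathbb E[\mathcal C]/n$, $M$, and the largest container size.

- Every balanced partition also satisfies $\mathbb E[\mathcal C]/M\le\mathbb E[\tau]+\sqrt{2\mathbb E[\tau]\ln M}+\ln M$ (Theorem III.3). Hence $M\mathbb E[\tau]\sim\mathbb E[\mathcal C]$ whenever $\mathbb E[\mathcal C]\gg M\ln M$. This extends the first-order result of [3] on polynomial container sizes from MDS codes to all linear codes.

- If $\mathbb E[\mathcal C]/n\to c\in(0,\infty)$ and $2\le M=o(\sqrt n)$, then a random balanced partition saves $\frac{M-1}{2}(c-1+o(1))$ reads on average (Theorem IV.4). In this range, it helps when $c>1$ and hurts when $c<1$. For MDS codes the threshold is the rate $1-1/e$.

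### D. Organization

Section II sets up the model and proves the comparison theorem. Section III derives the bounds for arbitrary partitions. Section IV treats random balanced partitions and MDS codes. Section V lists open problems, and the appendices contain two deferred proofs.

## II. Problem Setting and General Results

### A. Pooled and Shuffled Sampling

Throughout, $k\ge2$, and $\mathbf G\in\mathbb F_q^{k\times n}$ has rank $k$ and no zero columns. Let $\mathcal P=(P_1,\dots,P_M)$ be a partition of $[n]$ into nonempty parts, with $M\ge2$. It is *balanced* if all parts have size $n/M$. In each round one column is drawn uniformly from each part, and all draws are independent. We write $\tau(\mathbf G,\mathcal P)$ for the first round in which the columns drawn so far span $\mathbb F_q^k$.

**Problem 1 (The Cost of Balanced Distribution).** For fixed $M$, find the supremum of $M\mathbb E[\tau(\mathbf G,\mathcal P)]-\mathbb E[\mathcal C]$ over all linear codes and all balanced $M$-partitions.

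We work in a more general setting. Let $p_1,\dots,p_M$ be probability distributions on $\mathbb F_q^k$ whose supports jointly span $\mathbb F_q^k$, and put
$$p\triangleq\frac1M\sum_{i=1}^Mp_i .$$
A read from container $i$ is an independent sample from $p_i$.

**Definition II.1 (Pooled and Shuffled Recovery Times).** The *pooled time* $T^\circ$ is the number of i.i.d. samples from $p$ needed to span $\mathbb F_q^k$. In *shuffled sampling*, each round reads every container once, in an independent and uniformly random order. Let $W_N$ be the span of the first $N$ shuffled reads. The *shuffled time* is $T\triangleq\min\{N:W_N=\mathbb F_q^k\}$.

The number of rounds is $\tau=\lceil T/M\rceil$, so
$$T\le M\tau\le T+M-1.\tag{1}$$
For a balanced partition of a code, $p$ is the distribution of a uniform column, and $\mathbb E[T^\circ]=\mathbb E[\mathcal C]$.

A signed measure $\mu$ on $\mathbb F_q^k$ acts on real functions $f$ of subspaces by
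$$(\mu f)(U)\triangleq\sum_{x\in\mathbb F_q^k}\mu(x)\,f(U+\langle x\rangle).$$
These operators commute and depend linearly on $\mu$. The point mass at zero acts as the identity, and we denote it by $I$.

Let $\chi(U)$ equal $1$ if $U=\mathbb F_q^k$ and $0$ otherwise. The expected number of pooled reads needed to complete $U$ to the whole space is $\Phi(U)$, where
$$\Phi\triangleq\sum_{N\ge0}p^N(1-\chi).\tag{2}$$
The series converges geometrically. Moreover, $\Phi-p\Phi=1-\chi$ and $\Phi(\{0\})=\mathbb E[T^\circ]$.

### B. A Positivity Property of the Remaining Time

A set $J$ of nonnegative integer vectors with a common coordinate sum is *M-convex* if the following holds: whenever $\alpha,\beta\in J$ and $\alpha_x>\beta_x$, there is a $y$ with $\alpha_y<\beta_y$ and $\alpha-\mathbf e_x+\mathbf e_y\in J$. We use the following result [8, Theorems 3.10 and 2.16]. If $J$ is nonempty and M-convex with coordinate sum at least $2$, then the Hessian of $\sum_{\alpha\in J}w^\alpha/\alpha!$ has exactly one positive eigenvalue at every point of the positive orthant.

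**Lemma II.1.** *Fix a subspace $U$ and an integer $N\ge0$. The symmetric bilinear form*
$$Q_N(\mu,\nu)\triangleq(\mu\nu p^N\chi)(U)$$
*on signed measures has at most one positive eigenvalue. Consequently, if $Q_N(\nu,\nu)\ge0$, $Q_N(\nu,\cdot)\not\equiv0$, and $Q_N(w,\nu)=0$, then $Q_N(w,w)\le0$.*

*Proof.* Let $J$ be the set of multisets of $N+2$ vectors that span $\mathbb F_q^k$ together with $U$. If $J$ is empty, then $Q_N=0$. Otherwise we check that $J$ is M-convex.

Let $\alpha,\beta\in J$ with $\alpha_x>\beta_x$. If $\alpha-\mathbf e_x$ still spans together with $U$, then any $y$ with $\alpha_y<\beta_y$ works. If not, then $U$ and $\alpha-\mathbf e_x$ span a hyperplane $H$, and $\alpha_x=1$, $\beta_x=0$. The multiset $\beta$ contains some $y\notin H$. Since $y\ne x$, we have $\alpha_y=0<\beta_y$, and $\alpha-\mathbf e_x+\mathbf e_y\in J$.

Now $(w^{N+2}\chi)(U)=(N+2)!\sum_{\alpha\in J}w^\alpha/\alpha!$, and the Hessian of this polynomial at $w=p$ is $(N+2)(N+1)Q_N$. The first claim follows from the cited result and the continuity of eigenvalues.

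For the second claim, suppose that $Q_N(w,w)>0$. Then $Q_N$ is negative semidefinite on the $Q_N$-orthogonal complement of $w$, which contains $\nu$. Hence $Q_N(\nu,\nu)=0$, and by Cauchy–Schwarz $\nu$ is orthogonal to that complement. It is also orthogonal to $w$, so $Q_N(\nu,\cdot)\equiv0$, a contradiction. ∎

The next lemma is the key step. It says that two reads from different containers leave no more remaining work, on average, than two reads from the same one.

**Lemma II.2.** *Let $v=p_a-p_b$ for some $a,b\in[M]$. Then $(v^2\Phi)(U)\ge0$ for every subspace $U$.*

*Proof.* Let $d=\operatorname{codim}U$. The case $d=0$ is trivial, so assume $d\ge1$. Since $v$ has total mass zero, (2) gives
$$(v^2\Phi)(U)=-\sum_{N\ge0}Q_N(v,v).\tag{3}$$
Individual terms $Q_N(v,v)$ may be positive. We bound them by a telescoping sequence.

Put $D=p-I$, and define
$$A_N\triangleq(Dp^N\chi)(U),\qquad B_N\triangleq(vp^N\chi)(U).$$
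Here $A_N$ is the probability that pooled sampling started from $U$ finishes exactly at read $N+1$. Thus $A_N=0$ for $N<d-1$, $A_{d-1}>0$, and $A_N\to0$.

If $\mu$ has total mass zero, then $(\mu\chi)(W)$ equals $\mu(\mathbb F_q^k\setminus W)$ when $W$ is a hyperplane, and equals zero otherwise. Since $|v|\le Mp$ pointwise, it follows that $|B_N|\le MA_N$. Let $\theta_N=B_N/A_N$, with $\theta_N=0$ when $A_N=0$, and let $g_N=\theta_N^2A_N$. Then $B_N=\theta_NA_N$ and $0\le g_N\le M^2A_N$. We claim that
$$Q_N(v,v)\le g_{N+1}-g_N\qquad(N\ge0).\tag{4}$$

*Case 1: $N<d-2$.* Both sides of (4) vanish.

*Case 2: $N=d-2$.* Here $A_N=B_N=0$, so $Q_N(p,p)=A_{N+1}>0$ and $Q_N(v,p)=B_{N+1}$. The measure $w=v-\theta_{N+1}p$ satisfies $Q_N(w,p)=0$, and
$$Q_N(v,v)=Q_N(w,w)+g_{N+1}-g_N.\tag{5}$$
Lemma II.1 with $\nu=p$ gives $Q_N(w,w)\le0$.

*Case 3: $N\ge d-1$.* Here $Q_N(I,I)\ge0$ and $Q_N(I,p)>0$. The measure $w=v-\theta_ND$ satisfies $Q_N(w,I)=B_N-\theta_NA_N=0$. Lemma II.1 with $\nu=I$ gives $Q_N(w,w)\le0$. We have $Q_N(v,D)=B_{N+1}-B_N$ and $Q_N(D,D)=A_{N+1}-A_N$. Expanding $Q_N(w,w)$ therefore yields
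$$
\begin{aligned}
Q_N(v,v)&\le2\theta_N(B_{N+1}-B_N)-\theta_N^2(A_{N+1}-A_N)\\
&=g_{N+1}-g_N-A_{N+1}(\theta_{N+1}-\theta_N)^2 .
\end{aligned}
$$

This proves (4). Summing it and using (3) and $g_N\to0$, we obtain $(v^2\Phi)(U)\ge g_0\ge0$. ∎

### C. The Comparison Theorem

Write $[N]_M$ for the least nonnegative residue of $N$ modulo $M$. For $N\ge1$, let $v_N=p_a-p_b$, where $a$ and $b$ are the containers used for shuffled reads $N$ and $N+1$. The following identity measures the effect of replacing one shuffled read by a pooled read.

**Lemma II.3.** *For every function $f$ of subspaces and every $N\ge0$,*
$$\mathbb E[(pf)(W_N)]-\mathbb E[f(W_{N+1})]=\frac{[N]_M}{2M}\,\mathbb E\big[(v_N^2f)(W_{N-1})\big],$$
*where the right-hand side is zero when $M\mid N$.*

*Proof.* Write $N=Mt+j$ with $0\le j<M$. If $j=0$, the next container is uniform and independent of $W_N$, so the left-hand side vanishes.

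Suppose that $j\ge1$. Let $i_1,\dots,i_M$ be the order of round $t+1$, so that $a=i_j$ and $b=i_{j+1}$. Put $\Pi=p_1\cdots p_M$. Since $p=\frac1M\sum_\ell p_{i_\ell}$,
$$\mathbb E[(pf)(W_N)]=\frac1M\sum_{\ell=1}^M\mathbb E\big[(\Pi^tp_{i_1}\cdots p_{i_j}\,p_{i_\ell}f)(\{0\})\big].$$
The operators commute and the order is uniform. Hence each of the $j$ terms with $\ell\le j$ equals $\mathbb E[(p_a^2f)(W_{N-1})]$. Each of the other terms equals $\mathbb E[(p_ap_bf)(W_{N-1})]=\mathbb E[f(W_{N+1})]$. The difference in the statement is therefore
$$\frac jM\,\mathbb E\big[((p_a^2-p_ap_b)f)(W_{N-1})\big].$$
The triples $(a,b,W_{N-1})$ and $(b,a,W_{N-1})$ have the same distribution. Averaging over this exchange completes the proof. ∎

**Theorem II.4.** *Let $p_1,\dots,p_M$ be distributions whose supports jointly span $\mathbb F_q^k$.*

*(i) We have*
$$\mathbb E[T^\circ]-\mathbb E[T]=\sum_{N\ge1}\frac{[N]_M}{2M}\,\mathbb E\big[(v_N^2\Phi)(W_{N-1})\big],\tag{6}$$
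*and every term on the right is nonnegative.*

*(ii) For every nondecreasing convex function $\psi$ on the nonnegative integers, $\mathbb E[\psi(T)]\le\mathbb E[\psi(T^\circ)]$.*

*(iii) If $p(0)=0$, then $\mathbb E[T]=\mathbb E[T^\circ]$ if and only if $p_1,\dots,p_M$ induce the same distribution on projective points.*

*Proof.* Let $\sigma_N$ be the $N$-th term of (6), with $\sigma_0=0$. It is nonnegative by Lemma II.2. Applying Lemma II.3 to $f=\Phi$ and using $p\Phi=\Phi-(1-\chi)$ gives
$$\mathbb E[\Phi(W_N)]-\mathbb E[\Phi(W_{N+1})]=\Pr(T>N)+\sigma_N.\tag{7}$$
Since $T$ is finite almost surely, $\mathbb E[\Phi(W_N)]\to0$. Summing (7) over $N\ge0$ proves (i).

For (ii), it suffices to treat $\psi(x)=(x-L)_+$ for integers $L\ge0$, since every admissible $\psi$ is a constant plus a nonnegative combination of these functions. Summing (7) over $N\ge L$ gives
$$\mathbb E[(T-L)_+]\le\mathbb E[\Phi(W_L)].$$
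For $N<L$, apply Lemma II.3 to $f=p^{L-N-1}\Phi$. We have $v_N^2f=p^{L-N-1}(v_N^2\Phi)\ge0$. Hence $\mathbb E[(p^{L-N}\Phi)(W_N)]$ is nonincreasing in $N$ for $0\le N\le L$. It follows that
$$\mathbb E[\Phi(W_L)]\le(p^L\Phi)(\{0\})=\mathbb E[(T^\circ-L)_+].$$

Part (iii) is proved in Appendix A. ∎

**Remark II.5.** Theorem II.4 allows unequal strand abundances and strands shared between containers. It also covers independently erased reads, which correspond to mass at zero. A container that is read $\ell$ times per round is modeled by listing its distribution $\ell$ times.

## III. Distributed Coverage Depth of Arbitrary Linear Codes

### A. The Worst-Case Cost

We can now solve Problem 1.

**Theorem III.1.** *Let $\mathcal C$ be a linear code of length $n$, and let $\mathcal P$ be an $M$-partition whose largest part has size $s$. Then*
$$\mathbb E[\tau(\mathbf G,\mathcal P)]\le\frac sn\,\mathbb E[\mathcal C]+1-\frac1M.$$
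*In particular, every balanced partition satisfies*
$$M\mathbb E[\tau(\mathbf G,\mathcal P)]\le\mathbb E[\mathcal C]+M-1.\tag{8}$$
*For every $M$, the supremum in Problem 1 equals $M-1$.*

*Proof.* Pad every container with zero vectors until it has size $s$. This amounts to erasing reads independently, so it can only delay recovery. A pooled read from the padded containers is a uniform column with probability $n/(Ms)$, and is zero otherwise. Thus $\mathbb E[T^\circ]=(Ms/n)\mathbb E[\mathcal C]$. The upper bound follows from (1) and Theorem II.4(i).

For sharpness, take Reed–Solomon codes of dimension $k=M+1$, and let $n\to\infty$ through multiples of $M$. At least two rounds are needed, so $M\mathbb E[\tau]\ge2M=k+M-1$. On the other hand, $\mathbb E[\mathcal C]=\sum_{i=0}^{k-1}n/(n-i)\to k$. ∎

**Remark III.2.** For the simplex code, $\mathbb E[\mathcal C]<k+\delta_q$, where $\delta_q=\sum_{j\ge1}(q^j-1)^{-1}<2$; see [2], [3]. So (8) gives $M\mathbb E[\tau]<k+\delta_q+M-1$ for every balanced partition, in every dimension. This improves the asymptotic bound $k+c_{q,M}+o(1)$ of [3], in which $c_{q,M}>2M-1$.

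The next two examples show the limits of the comparison.

**Example 1 (No stochastic domination).** Let $k=M=3$, with containers $(\mathbf e_1,\mathbf e_1)$, $(\mathbf e_1,\mathbf e_1)$, and $(\mathbf e_2,\mathbf e_3)$. One round never suffices, whereas three pooled reads succeed with probability $1/9$. Hence convexity cannot be dropped from Theorem II.4(ii).

**Example 2 (Random access).** Let $\mathbf e_0,\dots,\mathbf e_M$ be a basis, and let container $i$ hold $\mathbf e_i$ and $\mathbf e_0+\mathbf e_i$. Suppose that we only want $\mathbf e_0$ to lie in the span of the reads. Distributed sampling needs at least two rounds, hence at least $2M$ reads. Pooled sampling succeeds once it has seen both strands of some container, which takes $O(\sqrt M)$ expected reads by the birthday bound. So the analogue of (8) for recovering a single information strand is false.

### B. A Converse Bound

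We next bound how much a balanced partition can save. The proof uses the standard Poisson embedding for the double Dixie cup problem [10].

**Theorem III.3.** *For every linear code and every balanced $M$-partition, $\bar\tau\triangleq\mathbb E[\tau(\mathbf G,\mathcal P)]$ satisfies*
$$\frac{\mathbb E[\mathcal C]}M\le\bar\tau+\sqrt{2\bar\tau\ln M}+\ln M .$$

*Proof.* Give each container an independent unit-rate Poisson clock, and let $\Gamma_{i,t}$ be the time of the $t$-th ring of clock $i$. At that time, let container $i$ return the column that it returns in round $t$ of the distributed process.

The merged sequence of reads is pooled sampling. Its gaps have mean $1/M$ and are independent of the columns, so its expected recovery time is $\mathbb E[\mathcal C]/M$. Recovery has occurred by time $\max_i\Gamma_{i,\tau}$, and $\tau$ is independent of the clocks.

For $0<\lambda<1$ we have $\mathbb E[e^{\lambda\Gamma_{i,t}}]=(1-\lambda)^{-t}$. Jensen's inequality gives
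$$\mathbb E\Big[\max_i\Gamma_{i,t}\Big]\le\frac{\ln M-t\ln(1-\lambda)}\lambda\le t+\frac{\ln M}\lambda+\frac{t\lambda}{2(1-\lambda)}.$$
Average over $t=\tau$, and choose $\lambda$ so that $(1-\lambda)/\lambda=\sqrt{\bar\tau/(2\ln M)}$. ∎

**Corollary III.4.** *If $\mathbb E[\mathcal C]/(M\ln M)\to\infty$, then $M\mathbb E[\tau(\mathbf G,\mathcal P)]/\mathbb E[\mathcal C]\to1$, uniformly over balanced partitions.*

*Proof.* Put $x=\mathbb E[\mathcal C]/M$. Theorems III.1 and III.3 give $x-\sqrt{2(x+1)\ln M}-\ln M\le\bar\tau\le x+1$. ∎

**Remark III.5.** Both correction terms in Theorem III.3 are needed. Take the direct sum of $M$ Reed–Solomon codes with parameters $[s,t]$, one in each container. Then $\bar\tau\to t$ as $s\to\infty$, while $\mathbb E[\mathcal C]/M\ge\mathbb E[\max_i\Gamma_{i,t}]$. For $t=1$, this maximum has mean at least $\ln M$. As $t\to\infty$, its mean is $t+(\mu_M+o(1))\sqrt t$, where $\mu_M\sim\sqrt{2\ln M}$ is the expected maximum of $M$ independent standard normal variables.

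## IV. Savings under Random Balanced Partitions

In this section $n=Ms$ with $s\ge2$. The partition is uniformly distributed among balanced partitions, and expectations include this randomness.

### A. Reduction to MDS Codes

Let $m_i(N)$ be the number of strands in container $i$ that are unseen after $N$ shuffled reads, and let $m(N)=\sum_im_i(N)$. For $\kappa\in[n]$, define
$$T_\kappa\triangleq\min\{N:m(N)\le n-\kappa\},\qquad\tau_\kappa\triangleq\lceil T_\kappa/M\rceil,\qquad h_\kappa\triangleq H_n-H_{n-\kappa},$$
where $H_j$ is the $j$-th harmonic number. For an $[n,\kappa]$ MDS code and any balanced partition, we have $T=T_\kappa$ and $\mathbb E[T^\circ]=nh_\kappa$.

For a general code, list the columns in uniformly random order, and let $K$ be the length of the shortest spanning prefix. The next lemma says that a randomly partitioned code behaves like an MDS code of random dimension $K$. The same symmetry is used in [3] for simplex codes, on the event that no read repeats.

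**Lemma IV.1.** *The pair $(T,\tau)$ is distributed as $(T_K,\tau_K)$, with $K$ independent of $(T_\kappa)_{\kappa\in[n]}$. Moreover, $K$ can be coupled with $T^\circ$ so that $\mathbb E[T^\circ\mid K]=nh_K$.*

*Proof.* Regard the containers as $M$ fixed groups of $s$ positions, and assign the columns to positions by a uniformly random bijection. Condition on the entire sequence of positions read. The columns, listed in order of first appearance, still form a uniformly random ordering. The corresponding $K$ is therefore independent of the sequence of positions, and $T=T_K$. The same argument with one container gives the second claim. ∎

**Lemma IV.2.** *For every $\kappa\in[n]$, we have $h_\kappa\le\mathbb E[\tau_\kappa]\ln\frac s{s-1}$. Consequently, for $2\le\kappa\le n$,*
$$0\le nh_\kappa-\mathbb E[T_\kappa]\le M(1+h_\kappa).\tag{9}$$

*Proof.* Suppose that a round starts with $m_i$ unseen strands in container $i$. Let $m=\sum_im_i$, and let $m'$ be the number of unseen strands after the round. For $0<z<1$, the binomial theorem gives
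$$\mathbb E[z^{m'}]=\prod_i\Big(z^{m_i}+\frac{m_i}sz^{m_i-1}(1-z)\Big)\le\Big(z+\frac{1-z}s\Big)^m.$$
Use $H_j=\int_0^1\frac{1-z^j}{1-z}\,dz$ and substitute $w=z+(1-z)/s$. This gives
$$\mathbb E[H_{m'}]\ge\int_{1/s}^1\frac{1-w^m}{1-w}\,dw\ge H_m-\ln\frac s{s-1}.$$
Thus each round lowers $H_m$ by at most $\ln\frac s{s-1}$ in conditional expectation. The total decrease over the first $\tau_\kappa$ rounds is at least $h_\kappa$, which proves the first claim.

Since $\ln\frac s{s-1}\le\frac1{s-1}$, we get $M\mathbb E[\tau_\kappa]\ge(n-M)h_\kappa$. Together with (1), this gives the upper bound in (9). The lower bound is Theorem II.4(i), applied to an $[n,\kappa]$ Reed–Solomon code. ∎

By Lemmas IV.1 and IV.2, a random balanced partition of any linear code saves on average at most a fraction $1-(s\ln\frac s{s-1})^{-1}$ of the reads. The same constant appears in [3] as an asymptotic bound for MDS codes.

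### B. The Saving Threshold

We first record two estimates for the pooled time. Since $\Phi(U)\le\Phi(\{0\})$ for all $U$, we have $\mathbb E[(T^\circ-N)_+]\le\Pr(T^\circ>N)\,\mathbb E[T^\circ]$. Summing this over $N\ge0$ gives the first inequality below. Combining it with $T^\circ\le N+(T^\circ-N)_+$ gives the second:
$$\mathbb E[(T^\circ)^2]\le2\,\mathbb E[T^\circ]^2,\qquad\Pr(T^\circ\le N)\le\frac N{\mathbb E[T^\circ]}.\tag{10}$$

The following lemma separates the gain from shuffling and the cost of finishing the last round. Its proof is in Appendix B.

**Lemma IV.3.** *Fix $\varepsilon>0$. Suppose that $n\to\infty$, $s\ge n^\varepsilon$, and $\kappa/n\to R\in(0,1)$.*

*(i) We have $nh_\kappa-\mathbb E[T_\kappa]=\frac{M-1}2(h_\kappa+o(1))$.*

*(ii) If $M=o(\sqrt n)$, then $\mathbb E[M\tau_\kappa-T_\kappa]=\frac{M-1}2(1+o(1))$.*

**Theorem IV.4.** *Consider a sequence of linear codes, over any finite fields, with $n\to\infty$ and $\mathbb E[\mathcal C]/n\to c\in(0,\infty)$. Let $M=M(n)\ge2$ divide $n$, and let the balanced $M$-partition be uniformly random.*

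*(i) If $n/M\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then $\mathbb E[\mathcal C]-\mathbb E[T]=\frac{M-1}2(c+o(1))$.*

*(ii) If $M=o(\sqrt n)$, then*
$$\mathbb E[\mathcal C]-M\mathbb E[\tau]=\frac{M-1}2\,(c-1+o(1)).$$

*Proof.* By Lemma IV.1, the quantities $\mathbb E[\mathcal C]-\mathbb E[T]$ and $\mathbb E[M\tau-T]$ are the averages over $\kappa=K$ of the two quantities in Lemma IV.3. Also, $\mathbb E[h_K]=\mathbb E[\mathcal C]/n\to c$.

Fix $0<\delta<1/2$. By passing to subsequences, we see that Lemma IV.3 holds uniformly for $\delta n\le\kappa\le(1-\delta)n$. For all $\kappa\ge2$, (1) and (9) show that both quantities are $O(M(1+h_\kappa))$. Let $\mathcal B_\delta$ be the event that $K\notin[\delta n,(1-\delta)n]$. It therefore suffices to prove
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E\big[(1+h_K)\mathbf 1_{\mathcal B_\delta}\big]=0.\tag{11}$$

If $K>(1-\delta)n$, then $h_K\ge\ln(1/\delta)-o(1)$. By Markov's inequality, this event has probability at most $c/\ln(1/\delta)+o(1)$.

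If $K<\delta n$, then $h_K\le2\delta$, so $\Pr(T^\circ\le4\delta n\mid K)\ge1/2$. By (10),
$$\Pr(K<\delta n)\le2\Pr(T^\circ\le4\delta n)\le8\delta/c+o(1).$$

Finally, Jensen's inequality and (10) give $\mathbb E[h_K^2]\le\mathbb E[(T^\circ)^2]/n^2=O(1)$. Cauchy–Schwarz now yields (11).

Thus (i) holds. When $M=o(\sqrt n)$ we also get $\mathbb E[M\tau-T]=\frac{M-1}2(1+o(1))$, and subtracting this from (i) proves (ii). ∎

For an MDS code, all balanced partitions have the same recovery-time distribution, so no averaging is needed.

**Corollary IV.5.** *Consider MDS codes with $n\to\infty$ and $k/n\to R\in(0,1)$, and any balanced $M$-partitions with $M\ge2$. If $M=o(\sqrt n)$, then*
$$\mathbb E[\mathcal C]-M\mathbb E[\tau]=\frac{M-1}2\Big(\ln\frac1{1-R}-1+o(1)\Big).$$
*Hence, for large $n$, distribution lowers the expected total number of reads if $R>1-1/e$ and raises it if $R<1-1/e$. If we assume only that $n/M\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then the saving is positive and of order $M$ whenever $R>1-e^{-2}$.*

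*Proof.* Here $c=\ln\frac1{1-R}$. The formula is Theorem IV.4(ii). For the last claim, Theorem IV.4(i) and (1) place the saving between $\frac{M-1}2(c-2-o(1))$ and $\frac{M-1}2(c+o(1))$. ∎

**Remark IV.6.** These savings lie within the $O(M+\sqrt k)$ error term of [3]. For codes that are not MDS, Theorem IV.4 describes only the average over partitions. A particular partition can save much more, as Remark III.5 shows. The sign of the saving at $c=1$ is not determined here.

## V. Conclusion and Open Problems

For full-message recovery with a linear code under noiseless uniform sampling, a balanced partition into $M$ containers costs at most $M-1$ additional reads in expectation. This cost comes from finishing the last round. For random balanced partitions with $M=o(\sqrt n)$ and a positive finite limiting coverage depth $c$, the rounding cost is about $(M-1)/2$ and the gain from shuffling is about $c(M-1)/2$. The two balance at $c=1$.

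We close with three questions.

1. *Refinement.* Suppose that a balanced $M'$-partition $\mathcal P'$ refines a balanced $M$-partition $\mathcal P$. Is $M'\mathbb E[\tau(\mathbf G,\mathcal P')]\le M\mathbb E[\tau(\mathbf G,\mathcal P)]+M'-M$? Theorem III.1 is the case of a single original container.

2. *Fixed read budgets.* Example 1 rules out stochastic domination. Is there an absolute constant $C$ such that $\Pr(\tau>t)\le C\Pr(T^\circ>Mt)$ for all linear codes, balanced partitions, and $t$?

3. *Noisy reads.* Theorem II.4 covers erased reads. It does not cover models in which a strand must be read several times before it can be used. How large can the cost of distribution be in such models?

## Appendix A: Proof of Theorem II.4(iii)

Assume that $p(0)=0$. The operator associated with $p_i$ depends only on the masses that $p_i$ gives to projective points. If these masses agree for all $i$, then every term of (6) vanishes.

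Conversely, suppose that $\mathbb E[T]=\mathbb E[T^\circ]$. The term $N=1$ of (6) vanishes, so $(v^2\Phi)(\{0\})=0$ for every $v=p_a-p_b$. Apply the proof of Lemma II.2 with $U=\{0\}$ and $d=k$, using (5) at $N=k-2$ and (4) elsewhere. This gives
$$0=(v^2\Phi)(\{0\})\ge-Q_{k-2}(w,w),$$
where $w=v-\theta_{k-1}p$ and $Q_{k-2}(w,p)=0$.

The projective points of positive $p$-mass form a simple matroid of rank $k\ge2$. On measures supported on these points, $Q_{k-2}$ is a positive multiple of the Hessian at $p$ of the basis generating polynomial of this matroid. Murai, Nagaoka, and Yazawa [11, Theorem 1.1(i)] proved that, for a simple matroid of rank at least two, this Hessian has signature $(+,-,\dots,-)$ at every positive point.

Since $Q_{k-2}(p,p)>0$, the form is negative definite on the orthogonal complement of $p$. Hence $w$ gives zero mass to every projective point. Summing over all points gives $\theta_{k-1}=0$, so $v$ also gives zero mass to every projective point. ∎

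## Appendix B: Proof of Lemma IV.3

Put $r=n-\kappa$ and $c=-\ln(1-R)$, so that $r/n\to e^{-c}$ and $h_\kappa\to c$. Implied constants may depend on $R$ and $\varepsilon$.

Let $\eta=s^{-1/3}$, and let $\mathcal G_N$ be the event that
$$|m_i(N)/s-e^{-N/n}|\le\eta\quad\text{for all }i\in[M].$$
Let $N\le2cn$, and condition on the reading orders. Container $i$ has been read $t=N/M+O(1)=O(s)$ times, so $m_i(N)$ has mean
$$s(1-1/s)^t=se^{-N/n}+O(1).\tag{12}$$
Changing one read changes $m_i(N)$ by at most one. The bounded differences inequality [12] therefore gives $\Pr(\mathcal G_N^c)\le Me^{-\Omega(s^{1/3})}$.

Since $s\ge n^\varepsilon$, the event $\mathcal G=\bigcap_{N\le2cn}\mathcal G_N$ fails with probability $n^{-\omega(1)}$. On $\mathcal G$, both $T_{\kappa-1}$ and $T_\kappa$ equal $(c+o(1))n$, uniformly.

*Proof of (i).* We apply (6) to an $[n,\kappa]$ Reed–Solomon code. If $m$ strands are unseen, then $\Phi$ takes the value $\phi(m)$, where $\phi(m)=n(H_m-H_r)$ for $m\ge r$ and $\phi(m)=0$ otherwise.

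For $v=p_a-p_b$, put
$$u=\frac{m_a-m_b}s,\qquad z=\frac{m_a+m_b}{s^2}.$$
Consider ordered pairs of strands $(x,y)$ with weight $v(x)v(y)$. Pairs containing zero, one, and two distinct unseen strands have total weights $u^2$, $z-2u^2$, and $u^2-z$, respectively. Hence
$$
v^2\Phi=u^2\phi(m)+(z-2u^2)\phi(m-1)+(u^2-z)\phi(m-2)=
\begin{cases}
\dfrac{nz}{m-1}-\dfrac{nu^2}{m(m-1)},&m\ge r+2,\\[2mm]
\dfrac{nu^2}m,&m=r+1,\\[2mm]
0,&m\le r.
\end{cases}\tag{13}
$$

By (6), $nh_\kappa-\mathbb E[T_\kappa]=\mathbb E[X]$, where
$$X=\sum_{N\ge1}\frac{[N]_M}{2M}(v_N^2\Phi)(W_{N-1}).$$
Since $r=\Theta(n)$, (13) shows that $0\le X=O(T_\kappa)$. Theorem II.4(ii) and (10) give $\mathbb E[T_\kappa^2]=O(n^2)$. Thus $\mathbb E[X\mathbf 1_{\mathcal G^c}]=o(1)$ by Cauchy–Schwarz.

The terms of $X$ with $m(N-1)\ge r+2$ are exactly those with $N\le T_{\kappa-1}$. On $\mathcal G$, the first line of (13) equals $\frac2s(1+O(\eta))$. These terms therefore sum to
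$$\frac{1+O(\eta)}n\sum_{N\le T_{\kappa-1}}[N]_M=\frac{1+O(\eta)}n\Big(\frac{M-1}2T_{\kappa-1}+O(M^2)\Big)=\frac{M-1}2(c+o(1)),$$
where we used $M^2/n=M/s=o(M)$.

On $\mathcal G$, each term with $m(N-1)=r+1$ is $O(\eta^2)$. For $N\le2cn$, given any history in $\mathcal G_N$, the next read is new with probability at least $e^{-2c}-\eta$. Consequently,
$$\sum_{N\le2cn}\Pr\big(\{m(N)=r+1\}\cap\mathcal G_N\big)\le\frac{\sum_N\Pr(T_\kappa=N+1)}{e^{-2c}-\eta}=O(1).$$
So these terms contribute $O(\eta^2)=o(1)$ in expectation. This proves (i). ∎

*Proof of (ii).* We use two classical facts.

- The number of empty cells after $t$ independent uniform throws into $s$ cells is distributed as a sum of independent Bernoulli variables [13].
- A sum $S$ of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2>0$ satisfies
$$\sup_{x\in\mathbb Z}\big|\sigma\Pr(S=x)-\varphi((x-\mu)/\sigma)\big|=O(1/\sigma),$$
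with an absolute implied constant, where $\varphi$ is the standard normal density; see [14].

Fix $L>0$, and consider integers $N=n\ln(n/r)+y\sqrt n$ with $|y|\le L$. Given the reading orders, $m(N)$ is a sum of $M$ independent empty-cell counts, and its distribution does not depend on those orders. By (12) and $M=o(\sqrt n)$, its mean is
$$ne^{-N/n}+O(M)=r-(1-R)y\sqrt n+o(\sqrt n).$$
Each container has been read $t=(c+o(1))s$ times, and so contributes variance
$$s(s-1)(1-2/s)^t+s(1-1/s)^t-s^2(1-1/s)^{2t}=(\beta^2+o(1))s,$$
where $\beta^2=e^{-c}-(1+c)e^{-2c}>0$. The two facts give, uniformly for $|y|\le L$,
$$\sqrt n\,\Pr(m(N)=r+1)=\beta^{-1}\varphi\big((1-R)y/\beta\big)+o(1).$$

On $\mathcal G_N$, the next read is new with conditional probability $1-R+o(1)$, and $\Pr(\mathcal G_N^c)=o(n^{-1/2})$. Hence
$$\sqrt n\,\Pr(T_\kappa=N+1)=\gamma(y)+o(1),\qquad\gamma(y)\triangleq\frac{1-R}\beta\,\varphi\Big(\frac{(1-R)y}\beta\Big).$$
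The function $\gamma$ is a positive continuous probability density.

Within one round, $y$ varies by at most $M/\sqrt n=o(1)$. So in every round contained in the window $|y|\le L$, the $M$ reads are equally likely to be the final read, up to a uniform factor $1+o(1)$. These rounds contain $T_\kappa$ with probability $\int_{-L}^L\gamma(y)\,dy+o(1)$.

Letting $L\to\infty$, we conclude that $M\tau_\kappa-T_\kappa$ is within $o(1)$ in total variation of the uniform distribution on $\{0,\dots,M-1\}$. Its mean is therefore $\frac{M-1}2(1+o(1))$. ∎
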